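# When Is the Median Probability Graph a DAG?

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior distributions over directed acyclic graphs (DAGs) are often summarised by thresholding edge probabilities. We ask whether the summary is a DAG once the data have identified the true Markov equivalence class. It need not be, because the members of a class can produce Condorcet's voting paradox. We prove that every such cycle is confined to a clique, and deduce two sharp results for networks of maximum in-degree $\kappa\ge2$. Thresholding at $\tau$ is guaranteed to give a subgraph of a member of the true class if and only if $\tau\ge\kappa/(\kappa+1)$. The Bayes estimator under structural Hamming distance is guaranteed to be consistent if and only if a reversed edge costs at most $1+1/\kappa$. Thus, of the two usual costs, 1 is consistent and 2 is not. The failure is common among decomposable models: for $\kappa\ge3$, almost all of them give linearly many cycles. For random $\kappa$-trees we find the exact limiting probability of a cycle. Reversing edges within cycles always restores consistency.

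**Keywords:** structure learning, DAGs, median probability model, Markov equivalence, structural Hamming distance, Condorcet's paradox

## 1. Introduction

We study point estimation from a posterior distribution over DAGs. Samplers such as that of Goudie and Mukherjee (2016) estimate the probability of each directed edge, usually subject to a maximum in-degree $\kappa$. Those authors report the graph $G_\tau$ of edges with probability at least $\tau$, and in particular the median probability graph $G^{\mathrm{med}}=G_{1/2}$, motivated by Barbieri and Berger (2004). They remark that $G_\tau$ can be cyclic. One might expect this to be a small-sample effect, since eventually all the posterior mass lies on DAGs that represent the same model. We ask whether that is so, and whether the in-degree bound gives any protection.

Edge thresholding is also standard in bootstrap analyses (Friedman et al., 1999) and in recent aggregation methods (Wu et al., 2026). The possibility of cycles is well known (Ni, 2026, Section 10.4.2). One remedy is to choose the DAG that minimises an average structural Hamming distance (SHD); Wang and Peng (2014) do this with an adjustable cost for reversals. The general guarantee of acyclicity comes from voting theory (e.g. Ferejohn and Grether, 1974). A cycle of length $\ell$ has an edge of probability at most $1-1/\ell$, so on $p$ nodes any $\tau>1-1/p$ suffices. This tends to 1 with $p$, and it does not ensure that the retained edges fit the true model. Majority cycles are known for arbitrary electorates (McGarvey, 1953) and for the linear extensions of a partial order (Fishburn, 1974). Equivalence classes of DAGs can be counted and sampled (Bernstein and Tetali, 2017; Wienöbst et al., 2023), but we know of no study of their majority relation.

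In this paper we show that cycles persist with unlimited data, and that they have a rigid structure. The nodes can be partitioned into cliques so that the majority direction between cliques is acyclic, and every ordering within the cliques gives a member of the true class. This yields a consistent repair of $G^{\mathrm{med}}$, a sharp threshold that does not depend on $p$, and a sharp condition for consistency of Bayes estimators. For the default $\kappa=3$ of Goudie and Mukherjee, the threshold is $3/4$ and the critical reversal cost is $4/3$. We also treat arbitrary data sets and random networks.

## 2. Notation and Model

Let $\mathcal G_\kappa$ be the set of DAGs on $V=\{1,\dots,p\}$ with in-degree at most $\kappa$, and let $\mathrm{pa}_v$ denote the parents of $v$. For a distribution $\mu$ on DAGs, write $\mu_{uv}$ for the probability of the edge $u\to v$, and put
$$G_\tau(\mu)=\{(u,v):\mu_{uv}\ge\tau\},\qquad G^{\mathrm{med}}(\mu)=G_{1/2}(\mu).$$
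We omit $\mu$ when it is the posterior $P(\cdot\mid\mathbf X)$. An edge with $\mu_{uv}=\mu_{vu}=1/2$ gives a trivial 2-cycle. To distinguish such ties, we call a cycle *strict* if all its edges have probability greater than $1/2$.

Two DAGs are Markov equivalent when they have the same skeleton and v-structures. A *moral orientation* of an undirected graph is an acyclic orientation without v-structures. We use two standard facts.

- The essential graph of a class is a chain graph with chordal chain components. The members of the class are obtained by choosing any moral orientation of each component (Andersson et al., 1997).
- Equivalent DAGs are connected by covered edge reversals (Chickering, 1995), each of which exchanges two in-degrees. Hence $\mathcal G_\kappa$ is a union of classes.

A *class distribution* is a distribution whose support is exactly one class $\mathcal C\subseteq\mathcal G_\kappa$.

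Suppose that the data $\mathbf X$ are $n$ independent samples from a model with DAG $G^*\in\mathcal G_\kappa$. We call the setting *regular* if, as $n\to\infty$, the posterior converges in probability to a class distribution on the class of $G^*$. An estimator is *consistent* if it belongs to that class with probability tending to 1.

The *standard setting* has a strictly positive multinomial distribution faithful to $G^*$, the BDeu marginal likelihood (Heckerman et al., 1995), and the uniform prior on $\mathcal G_\kappa$. Such distributions exist for every $G^*$ (Meek, 1995). This setting is regular, and its limit is uniform on the class, because BDeu is consistent and score equivalent (see Chickering, 2002). Our large-sample guarantees hold in every regular setting, and the matching counterexamples use the standard one.

## 3. Majority Voting in an Equivalence Class

We first describe a family of classes whose members are easy to list, and use it to produce cycles. We then show how far these cycles can extend in a general class.

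### 3.1 Classes of $\kappa$-trees

A *$\kappa$-tree* is built from a $\kappa$-clique by repeatedly joining a new node to an existing $\kappa$-clique. We call its $\kappa$-cliques *faces* and its $(\kappa+1)$-cliques *cells*. With $p=N+\kappa$ nodes there are $N$ cells and $\kappa N+1$ faces. Joining each cell to the faces it contains gives a tree, the *incidence tree*. The moral orientations of a $\kappa$-tree form a class in $\mathcal G_\kappa$.

**Lemma 1** *The moral orientations of a $\kappa$-tree correspond bijectively to its ordered faces. In the orientation rooted at an ordered face $F$, the nodes of $F$ come first, in the given order. If the path from $F$ in the incidence tree enters a cell $K$ through the face $K\setminus\{v\}$, then $\mathrm{pa}_v=K\setminus\{v\}$.*

**Proof** See Appendix A. ∎

### 3.2 A 9-node Example

Start from a triangle $a,b,c$. For each $(u,v)\in\{(a,b),(b,c),(c,a)\}$, add a node $x_{uv}$ adjacent to $u$ and $v$, and a node $y_{uv}$ adjacent to $x_{uv}$ and $u$. The result is a 2-tree $J$ with 15 edges, so its class has 30 members. Table 1 counts those that contain $a\to b$.

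| Root edge | Members | Containing $a\to b$ |
|---|---|---|
| within $\{a,b,c\}$ | 6 | 3 |
| meets $\{x_{ab},y_{ab}\}$ | 8 | 6 |
| meets $\{x_{bc},y_{bc}\}$ | 8 | 0 |
| meets $\{x_{ca},y_{ca}\}$ | 8 | 8 |

Table 1: Members of the class of $J$. In the second row, the two exceptions are rooted at the edge $\{x_{ab},b\}$.

By symmetry, the uniform distribution on the class has
$$\mu_{ab}=\mu_{bc}=\mu_{ca}=17/30.$$
In the standard setting, $G^{\mathrm{med}}$ therefore contains $a\to b\to c\to a$ with probability tending to 1.

### 3.3 Arbitrary Electorates

The example is an instance of a general construction, in the spirit of McGarvey (1953), that never exceeds the in-degree bound.

**Lemma 2** *Let $\nu$ be a distribution on the orderings of a set $K$ of $\kappa+1$ nodes, and let $\varepsilon>0$. There is a $\kappa$-tree with $K$ as a cell such that the ordering of $K$ in a uniformly chosen moral orientation is within $\varepsilon$ of $\nu$ in total variation.*

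**Proof** See Appendix A. ∎

Take $\nu$ uniform on the $\kappa+1$ rotations of one ordering. For $\kappa\ge2$ we obtain a class with a directed cycle whose edges all have probability arbitrarily close to $\kappa/(\kappa+1)$. We call this the *rotation example*.

### 3.4 A Partition into Cliques

Skeletons of bounded in-degree can have arbitrarily long cycles. Nevertheless, the cycles of the majority relation are always short.

**Theorem 3** *Let $\mu$ be a class distribution on $\mathcal C\subseteq\mathcal G_\kappa$, with skeleton $U$. There is an ordered partition $M_1,\dots,M_r$ of $V$ into cliques of $U$, each of size at most $\kappa+1$, such that:*

*(i) if $u\in M_i$ and $v\in M_j$ are adjacent and $i<j$, then $\mu_{uv}>1/2$;*

*(ii) every ordering of $V$ that lists $M_1,\dots,M_r$ in turn orients $U$ into a member of $\mathcal C$.*

**Proof** See Appendix B. ∎

We call the $M_i$ *parts*, and the edges in (i) *forward edges*. Every cycle of $G^{\mathrm{med}}(\mu)$ lies within a part. By (ii), every DAG with skeleton $U$ that contains the forward edges belongs to $\mathcal C$, and every ordering of a part has positive probability.

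**Corollary 4** *Keep each pair whose posterior probability of adjacency is at least $1/2$, and give it its more probable direction, breaking ties arbitrarily. Then reverse edges inside strongly connected components in any way that leaves a DAG. In a regular setting this estimator is consistent.*

**Proof** With probability tending to 1, the first step gives skeleton $U$ and all the forward edges. These edges lie on no cycle, so the second step leaves them unchanged. ∎

The second step is always possible, since any ordering of each component will do. In contrast, breaking a strict cycle by deleting an edge removes a true adjacency.

## 4. Point Estimates

### 4.1 Thresholded Graphs

**Theorem 5** *Let $\kappa\ge2$.*

*(a) If $\mu$ is a class distribution and $\tau\ge\kappa/(\kappa+1)$, then $G_\tau(\mu)$ is a subgraph of a member of the class. In a regular setting the same holds for $G_\tau$ with probability tending to 1.*

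*(b) For any data set and any posterior with support $\mathcal G_\kappa$, if a class has posterior probability $m$ and $\tau\ge1-m/(\kappa+1)$, then $G_\tau$ is a subgraph of a member of that class.*

*(c) If $\tau<\kappa/(\kappa+1)$, there is a standard setting in which $G_\tau$ is cyclic with probability tending to 1.*

**Proof** (a) Since $\tau>1/2$, the graph $G_\tau(\mu)$ has no 2-cycles, and its only edges between parts are forward edges. Any cycle therefore lies in a part and has length $3\le\ell\le\kappa+1$. Every member of the class reverses at least one edge of the cycle, and by Theorem 3(ii) some member reverses $\ell-1\ge2$ of them. So the expected number of reversed edges exceeds 1. But it is at most $\ell(1-\tau)\le1$, a contradiction.

Hence $G_\tau(\mu)$ is acyclic. Order each part compatibly with it and apply Theorem 3(ii). In a regular setting, $G_\tau\subseteq G_\tau(\mu)$ with probability tending to 1.

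(b) Let $\mu$ be the posterior conditioned on the class. The posterior probability of $u\to v$ is at most $m\mu_{uv}+1-m$. Thus $G_\tau\subseteq G_{\kappa/(\kappa+1)}(\mu)$, and (a) applies.

(c) Use the rotation example. ∎

### 4.2 Bayes Estimators

For $\lambda>0$, let $\mathrm{SHD}_\lambda(G,G')$ charge 1 for each pair adjacent in exactly one of the two DAGs, and $\lambda$ for each pair adjacent in both with opposite directions. The choice $\lambda=1$ counts a reversal as one error. The choice $\lambda=2$ gives the Hamming distance between adjacency matrices. A *Bayes estimator* is a DAG that minimises the posterior expectation of $\mathrm{SHD}_\lambda$.

**Theorem 6** *Let $\kappa\ge2$. If $\lambda\le1+1/\kappa$, then every Bayes estimator is consistent in every regular setting. If $\lambda>1+1/\kappa$, there is a standard setting in which, with probability tending to 1, every Bayes estimator omits an adjacency of $G^*$.*

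**Proof** See Appendix C. ∎

In particular, $\lambda=1$ is consistent for every $\kappa$, whereas $\lambda=2$ already fails on the 9-node example. Within a part, the problem is a version of Kemeny rank aggregation in which a comparison may be dropped at a fixed price. Phung and Hamel (2023, Theorem 3) give a related criterion for ordinary Kemeny rankings, which we do not use.

### 4.3 Arbitrary Data

Some concentration of the posterior is necessary in Theorem 5, except in the case of forests.

**Theorem 7** *Use the BDeu marginal likelihood and the uniform prior on $\mathcal G_\kappa$.*

*(a) If $\kappa=1$, then $G^{\mathrm{med}}$ is acyclic for every data set.*

*(b) If $\kappa\ge2$, then for every $\tau<1$ there is a data set for which $G_\tau$ is cyclic.*

**Proof** See Appendix D. ∎

## 5. Random Networks

We now ask how often cycles occur. In this section $\mu_U$ is the uniform distribution on the moral orientations of a chordal graph $U$. It is the large-sample posterior in the standard setting.

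### 5.1 Random $\kappa$-trees

Let $Q_m$ be the probability that the majority relation of three independent uniform orderings of $m$ items has a cycle. This is a classical quantity (Gehrlein, 2006), with $Q_2=0$, $Q_3=1/18$ and $Q_4=49/288$.

**Theorem 8** *Fix $\kappa\ge2$ and let $T$ be a uniformly random $\kappa$-tree on $p$ labelled nodes. As $p\to\infty$, the probability that $G^{\mathrm{med}}(\mu_T)$ has a strict cycle converges to*
$$\theta_\kappa=Q_\kappa+\left(1+\frac1\kappa\right)^2(Q_{\kappa+1}-Q_\kappa).$$
*In particular, $\theta_2=1/8$, $\theta_3=7/27$, and $\theta_\kappa\to1$ as $\kappa\to\infty$.*

**Proof** See Appendix E. ∎

Three voters appear because the centroid of the incidence tree typically has three large branches. The members rooted in any one branch vote almost unanimously, and any two branches form a majority.

### 5.2 Random Decomposable Models

The classes in $\mathcal G_\kappa$ without v-structures correspond to the chordal graphs with cliques of size at most $\kappa+1$.

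**Theorem 9** *Fix $\kappa\ge3$ and let $U$ be uniform among these graphs on $p$ labelled nodes. There is a $\delta>0$ such that, with probability tending to 1 as $p\to\infty$, the graph $G^{\mathrm{med}}(\mu_U)$ has at least $\delta p$ disjoint strict cycles. On this event, every DAG minimising the expected $\mathrm{SHD}_2$ under $\mu_U$ omits at least $\delta p$ edges of $U$.*

**Proof** See Appendix F. ∎

## 6. Discussion

Cycles in the median probability graph need not indicate too little data, a misspecified model or a poorly mixing sampler. They occur for the exact posterior in the large-sample limit, because edge probabilities within a class count its members and these counts can be intransitive.

There are several safe summaries. Raising the threshold to $\kappa/(\kappa+1)$ gives, in large samples, a set of edges that can all hold together in the true class. Repairing cycles by reversal, or minimising SHD with unit reversal cost, gives a consistent DAG. Converting each sampled DAG to its essential graph before thresholding is also consistent, trivially, but discards the probabilities of the reversible directions.

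By Theorem 3, a strict cycle in the limit requires a triangle of reversible edges. Networks in which v-structures compel most edges may have no such triangle, so the frequencies in Section 5 should not be carried over to them. Our consistency statements also keep $p$ fixed. Theorem 5(b) holds at any sample size, but it needs one class to have substantial mass. It would be useful to know whether a local form of concentration is enough.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Starting from an ordered face $F$, add the cells in order of distance from $F$ in the incidence tree. Each contributes one new node. Directing every edge towards its later endpoint gives the stated orientation. It is moral because all parent sets are cliques. The ordered face can be recovered as the nodes of in-degree $0,\dots,\kappa-1$.

Conversely, take a moral orientation and a topological ordering. Parent sets are cliques, so the $i$th node has at most $\min(i-1,\kappa)$ parents. These bounds sum to the number of edges of a $\kappa$-tree, so all are attained. Thus the first $\kappa$ nodes form a face $F$, and each later node $v$ forms a cell with its parents.

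The face $\mathrm{pa}_v$ either equals $F$ or lies in the cell formed by its own latest node. By induction, the earlier cells and their faces form a connected subtree of the incidence tree that contains $F$ and $\mathrm{pa}_v$. So the cell of $v$ is entered through $\mathrm{pa}_v$. ∎

**Proof of Lemma 2.** For each ordering $\sigma=(v_0,\dots,v_\kappa)$ of $K$, add a separate sequence of $\lceil L\nu(\sigma)\rceil$ new nodes $v_{-1},v_{-2},\dots$, joining $v_{-i}$ to $v_{-i+1},\dots,v_{-i+\kappa}$. The result is a $\kappa$-tree, and adding $v_{-i}$ creates $\kappa$ faces.

Take a root among these faces, with $i\ge\kappa$. By Lemma 1, the parents of $v_j$ are $v_{j-\kappa},\dots,v_{j-1}$ for $j=1,\dots,\kappa$. So $K$ is ordered by $\sigma$. The number of faces not covered by this argument is bounded independently of $L$, and the result follows on letting $L\to\infty$. ∎

## Appendix B. Proof of Theorem 3

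For a set $D$ of nodes in a chordal graph, let $N(D)$ be its neighbours outside $D$. Let $\mathrm{Out}(D)$ be the event that some edge points from $D$ to $N(D)$. Call a clique *initial* in an orientation if no edge enters it from outside.

We use two results of Dirac (1961): minimal separators of a chordal graph are cliques, and a non-complete chordal graph has two non-adjacent simplicial nodes. The second implies that any clique is initial in some moral orientation. Indeed, we can repeatedly make a simplicial node outside the clique a sink and remove it, until the remaining graph is complete.

We also need the following observation about moral orientations.

(∗) *If $A$ is connected, and $z\notin A$ has a neighbour but no parent in $A$, then every node of $A$ is a descendant of $z$.*

To see this, take a shortest path from $z$ to the node within $A\cup\{z\}$. Its first edge points away from $z$. The path has no chords, so each later edge must also point away from $z$ to avoid a v-structure.

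**Lemma 10** *Let $\nu$ be a distribution on the moral orientations of a non-empty chordal graph, under which every clique is initial with positive probability. Then there is a non-empty set $M$ such that $M\cup N(M)$ is a clique and $\nu(\mathrm{Out}(M))<1/2$.*

**Proof** Consider the non-empty connected sets $D$ for which $N(D)$ is a clique, possibly empty, and $\nu(\mathrm{Out}(D))<1/2$. Any connected component qualifies. Choose $D$ minimal under inclusion and put $S=N(D)$. We claim that $D\cup S$ is a clique.

Suppose not. In the connected graph induced on $D\cup S$, take two non-adjacent nodes and a minimal separator $R$ between them. Let $A$ and $B$ be the components containing the two nodes after $R$ is removed. Then $R$ is a non-empty clique, and each of its nodes has neighbours in both $A$ and $B$.

The clique $S$ cannot meet both $A$ and $B$, so we may assume $A\subseteq D$. Then $N(A)=R$ in the whole graph. Also $A\ne D$, since otherwise $R=S$ and $B$ would be empty. As $D$ is connected, it follows that $R$ meets $D$.

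Fix an orientation in $\mathrm{Out}(A)$, and let $z$ be the last node of $R$. If $z$ had no parent in $A$, then (∗) and the edge from $A$ to $R$ would give a cycle. So $z$ has a parent in $A$. It then has none in $B$, since $A$ and $B$ are not adjacent. By (∗),
$$\text{on }\mathrm{Out}(A),\text{ every node of }B\text{ is a descendant of every node of }R.\tag{1}$$

If $B$ meets $S$, then (1) gives a directed path from $R\cap D$ to $S$, which must leave $D$. Thus $\mathrm{Out}(A)\subseteq\mathrm{Out}(D)$, and $A$ contradicts the minimality of $D$.

Otherwise $B$ is also a proper subset of $D$, with $N(B)=R$. By (1) and acyclicity, $\mathrm{Out}(A)$ and $\mathrm{Out}(B)$ are disjoint. Neither occurs when $R$ is initial, so their probabilities sum to less than 1. One of $A$ and $B$ therefore contradicts minimality. ∎

To prove the theorem, apply Lemma 10 to a chain component with the distribution induced by $\mu$. Make $M$ the last part of that component, delete it, and repeat. The hypothesis of the lemma passes to induced subgraphs.

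This partitions the component so that each part, together with its neighbours in earlier parts, is a clique. Moreover, each edge between parts points backwards with probability less than $1/2$. In any ordering that respects the parts, the earlier neighbours of each node form a clique, so the orientation is moral.

Finally, list the chain components in a topological order. Edges between components point forwards with probability 1. This proves (i) and (ii). A clique has at most $\kappa+1$ nodes, because its last node has all the others as parents. ∎

## Appendix C. Proof of Theorem 6

There are finitely many DAGs. So, with probability tending to 1, every Bayes estimator minimises the expected loss under the limiting distribution $\mu$. This expected loss is a sum over pairs. A pair outside the skeleton costs 0 if omitted and 1 otherwise. A pair in the skeleton costs 1 if omitted, and $\lambda\mu_{vu}$ if included as $u\to v$.

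**Inconsistency.** If $\lambda>1+1/\kappa$, the rotation example gives a cycle whose edges all have probability greater than $1/\lambda$. A minimiser must lack one of these edges. It cannot contain the reversed edge, since that costs more than 1 and could be deleted. So it omits the adjacency.

**Consistency.** Suppose $\lambda\le1+1/\kappa$. For an adjacent pair in different parts, the forward edge is the unique cheapest choice, because it costs less than $\lambda/2<1$. The forward edges can be combined with any DAGs on the parts without creating a cycle. Hence a minimiser has exactly the forward edges between parts, and minimises the loss separately on each part $M$. By Theorem 3(ii), it remains to show that it omits no pair in $M$.

For $x,y\in M$ put $c(x,y)=\min\{1,\lambda\mu_{yx}\}$. The cheapest DAG on $M$ compatible with an ordering $\sigma$ costs
$$c(\sigma)=\sum_{x\text{ before }y}c(x,y).$$
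Suppose a minimiser omits $\{u,v\}$. Let $\sigma$ be a topological ordering of it on $M$, say with $u$ before $v$. Then $\sigma$ minimises $c(\sigma)$, and $c(u,v)=1$. Thus $\lambda\mu_{vu}\ge1$, and
$$\varepsilon:=c(v,u)=\lambda\mu_{uv}\le\lambda-1\le1/\kappa.$$

Let $w$ be one of the $t\le\kappa-1$ nodes between $u$ and $v$ in $\sigma$. Both $\mu_{wv}-\mu_{wu}$ and $\mu_{uw}-\mu_{vw}$ are at most $\mu(u\to w\to v)$. This is strictly less than $\mu_{uv}$, because $u\to v\to w$ has positive probability. Hence
$$c(v,w)-c(u,w)<\varepsilon,\qquad c(w,u)-c(w,v)<\varepsilon.$$

Consider two changes to $\sigma$: moving $v$ to just before $u$, and moving $u$ to just after $v$. The two resulting changes in cost sum to
$$2(\varepsilon-1)+\sum_w\{c(v,w)-c(w,v)+c(w,u)-c(u,w)\}.$$
If $t=0$ this is negative, as $\varepsilon\le1/2$. If $t\ge1$ it is strictly less than $2\{(t+1)\varepsilon-1\}\le0$. So one of the changes lowers the cost, a contradiction. ∎

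## Appendix D. Proof of Theorem 7

**(a)** Here the DAGs are rooted forests. Write $P_{uv}$ for the posterior edge probabilities and $r_v$ for the probability that $v$ is a root. Adding $u\to v$ to a forest, where this is allowed, multiplies its probability by a factor $\omega_{uv}>0$ that does not depend on the forest. Score equivalence gives $\omega_{uv}=\omega_{vu}$.

Let $s_{uv}$ be the probability that $v$ is the root of the tree containing $u$. Deleting $u\to v$ is a bijection onto the forests in which $v$ is a root and $u$ lies in another tree. Thus $P_{uv}=\omega_{uv}(r_v-s_{uv})$. Re-rooting a tree preserves its class, so $s_{uv}=s_{vu}$; this is the symmetry familiar from the matrix-forest theorem (Chebotarev and Shamis, 1997). Therefore
$$P_{uv}-P_{vu}=\omega_{uv}(r_v-r_u).$$
The empty graph has positive probability, so $P_{uv}\ge1/2$ implies $P_{uv}>P_{vu}$. Hence $r$ increases strictly along every edge of $G^{\mathrm{med}}$.

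**(b)** We build variables from independent components, a device used by Dasgupta (1999). Take $m>11/(1-\tau)$ and read indices modulo $m$. Let $(A_{i-1},Z_i,B_i)$, $i=1,\dots,m$, be independent triples of binary variables. Within a triple, $A_{i-1}$ and $Z_i$ are independent and uniform, and
$$P(B_i=1\mid A_{i-1},Z_i)=(1+A_{i-1}+Z_i)/4.$$
The only conditional independence within a triple is $A_{i-1}\perp Z_i$. The nodes are $Z_i$ and $Y_i=(A_i,B_i)$. The joint distribution is positive and rational, so there are arbitrarily large data sets with exactly this empirical distribution. For these, Stirling's formula gives
$$\log p(\mathbf X\mid G)=-n\sum_vH(X_v\mid X_{\mathrm{pa}_v})-\tfrac12d(G)\log n+O(1),$$
where $H$ is entropy and $d(G)$ is the number of free parameters. Call $G$ *correct* if the distribution factorises according to it. Provided $\mathcal G_\kappa$ contains a correct DAG, the posterior concentrates on the correct DAGs that minimise $d$.

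By independence, the entropy sum splits into the corresponding sums for the subgraphs induced on $T_i=\{Y_{i-1},Z_i,Y_i\}$. So $G$ is correct exactly when each of these subgraphs is either complete or the v-structure $Y_{i-1}\to Y_i\leftarrow Z_i$.

If node $u$ has $k_u$ states, then $d(G)$ is the sum of $\prod_{u\in R}(k_u-1)$ over all sets $R$ consisting of a node and some of its parents. In a correct DAG these sets include the singletons and all the sets $\{Y_{i-1},Y_i\}$, $\{Z_i,Y_i\}$ and $T_i$. Call their total $d_0$. Each complete $T_i$ adds a further 3, from $\{Y_{i-1},Z_i\}$.

Now consider the DAG with v-structures on $T_2,\dots,T_{m-1}$ and
$$\mathrm{pa}_{Y_1}=\emptyset,\quad\mathrm{pa}_{Y_m}=\{Y_{m-1},Y_1\},\quad\mathrm{pa}_{Z_m}=\{Y_{m-1},Y_m\},\quad\mathrm{pa}_{Z_1}=\{Y_m,Y_1\}.$$
It is correct, has in-degree 2, and has $d=d_0+3+3+27$. So a minimiser has at most 11 complete triples, and contains at least $m-11$ of the edges $Y_{i-1}\to Y_i$. The posterior is invariant under rotation of the indices. Each of these $m$ edges therefore has probability at least $1-11/m-o(1)$, which exceeds $\tau$ for large $n$. ∎

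## Appendix E. Proof of Theorem 8

Let $k!\,a_k$ count the $\kappa$-trees on a given face and $k$ further labelled nodes. Let $k!\,c_k$ count those in which the face lies in exactly one cell. The generating functions $A(x)=\sum a_kx^k$ and $C(x)=\sum c_kx^k$ satisfy $A=e^C$ and $C=xA^\kappa$, giving
$$a_k=(\kappa k+1)^{k-1}/k!,\qquad c_k=(\kappa k)^{k-1}/k!.$$
With $N=p-\kappa$, there are $\binom p\kappa N!\,a_N/(\kappa N+1)$ labelled $\kappa$-trees in all (Beineke and Pippert, 1969).

Put $\rho=1/(\kappa e)$, so that $A(\rho)=e^{1/\kappa}$ and $\rho A(\rho)^\kappa=1/\kappa$. The numbers $b_k=a_k\rho^k/A(\rho)$ sum to 1, and Stirling's formula gives
$$b_k\sim c_k\rho^k\sim\beta k^{-3/2},\qquad\beta=1/(\kappa\sqrt{2\pi}).\tag{2}$$

**Step 1: a large branch is almost unanimous.** Take a uniform $\kappa$-tree of either of the two types above, on a face $F$ and $k$ further nodes. We claim that, as $k\to\infty$, the proportion of its moral orientations that induce the most frequent ordering of $F$ tends to 1 in probability.

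For the first type, the probability that all but $j$ of the $k$ nodes hang from a single cell at $F$ is $c_{k-j}a_j/a_k$ for $k>2j$. By (2) this tends to $b_j$. For the second type, the cell at $F$ has $\kappa$ other faces. The probability that $\kappa-1$ specified ones carry $j_1,\dots,j_{\kappa-1}$ further nodes is
$$a_{k-1-\sum j_i}\prod_ia_{j_i}\Big/c_k\ \longrightarrow\ \kappa^{-1}\prod_ib_{j_i}.$$

In both calculations the limits, taken over all cases, sum to 1. So all but $O_P(1)$ nodes lie beyond a face $F_1$, obtained from $F$ by replacing an asymptotically uniform node. Given its node set, the tree beyond $F_1$ is uniform of the first type.

Iterating, for each fixed $t$ all but $O_P(1)$ nodes lie beyond a face $F_t$. The probability that $F_t$ still meets $F$ is at most $\kappa(1-1/\kappa)^t+o(1)$. If it does not, Lemma 1 shows that every root beyond $F_t$ orders $F$ in the reverse of the order in which its nodes were replaced. Letting $t$ grow proves the claim. By symmetry the most frequent ordering, with ties broken at random, is uniform.

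**Step 2: the centroid has three large branches.** The *branches* of a face or cell $Z$ are the components of the incidence tree with $Z$ removed. The size of a branch is the number of its nodes outside $Z$. A branch of size $k$ contains $\kappa k$ or $\kappa k+1$ faces.

Fix $0<\eta<1/6$ and an integer $B$. Call $Z$ *central* if three of its branches each have size at most $(1/2-\eta)N$ and together contain all but at most $B$ of the nodes outside $Z$. For large $N$, each of the three has size at least $\eta N$, and every branch has fewer than half of the faces. There is then at most one central $Z$, so its probability of existence equals the expected number of central faces and cells.

Cells with branch sizes $k_0,\dots,k_\kappa$, indexed by the faces of the cell, have expected number
$$\frac{\kappa N+1}{\kappa+1}\,\frac{\prod_ia_{k_i}}{a_N}=\frac{\kappa N+1}{\kappa(\kappa+1)}\,\frac{\prod_ib_{k_i}}{b_N}.$$
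Faces with an ordered triple of branches of sizes $k_1,k_2,k_3$, and $j$ remaining nodes, have expected number
$$(\kappa N+1)\,\frac{c_{k_1}c_{k_2}c_{k_3}a_j}{a_N}=(\kappa N+1)\,\frac{b_j\prod_ic_{k_i}\rho^{k_i}}{b_N}.$$

Sum over the central configurations. In the first case there are $\binom{\kappa+1}3$ choices of the large branches, and in the second we divide by $3!$. Use (2), and let $N\to\infty$, then $B\to\infty$, then $\eta\to0$. The probabilities of a central cell and of a central face tend respectively to $\kappa(\kappa-1)\beta^2I/6$ and $\kappa\beta^2I/6$, where
$$I=\iint_{\substack{x_1+x_2+x_3=1\\0<x_i<1/2}}\frac{dx_1\,dx_2}{(x_1x_2x_3)^{3/2}}=8\int_0^{1/2}\frac{dx}{(1-x)^2\sqrt{x(1-2x)}}=12\pi.$$
The last equality follows by substituting $x=\frac12\sin^2\phi$. The integrand is, up to normalisation, the centroid density of Aldous (1994). The two limits are thus $(\kappa-1)/\kappa$ and $1/\kappa$. They sum to 1, so all other configurations are negligible.

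**Step 3: the election.** Let $Z$ be central. By Lemma 1, a node outside $Z$ has the same parents for all roots outside its own branch, and these roots form a strict majority. The resulting edges are those of an orientation rooted within $Z$. They are acyclic, none enters $Z$, and they cover every edge not inside $Z$. So $G^{\mathrm{med}}(\mu_T)$ can have cycles only inside $Z$.

Given $Z$ and their node sets, the branches are independent and uniform. Any two of the large branches contain at least a proportion $1/2+\eta/2$ of the faces when $N$ is large. By Step 1, with probability tending to 1 the median graph on $Z$ is the majority relation of three orderings, and has no ties.

If $Z$ is a face, these orderings are independent and uniform. If $Z$ is a cell, they have three distinct last elements, namely the nodes opposite the three faces, and are otherwise independent and uniform. Write $Q'$ for the probability of a cycle in the latter case. Then
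$$\theta_\kappa=\frac{\kappa-1}{\kappa}Q'+\frac1\kappa Q_\kappa.$$

Three independent uniform orderings of $\kappa+1$ items have distinct last elements with probability $d=\kappa(\kappa-1)/(\kappa+1)^2$. Otherwise one item is last in at least two of them. That item lies on no cycle, and the orderings of the other items are independent and uniform. Hence $Q_{\kappa+1}=dQ'+(1-d)Q_\kappa$, and eliminating $Q'$ gives the stated formula.

Finally, disjoint triples of items are ordered independently, so
$$\theta_\kappa\ge Q_\kappa\ge1-(17/18)^{\lfloor\kappa/3\rfloor}\to1.\qquad∎$$

## Appendix F. Proof of Theorem 9

We count pendant copies of a fixed graph, an idea used for planar graphs by McDiarmid et al. (2005). Let $J^+$ be the graph $J$ of Section 3.2 with an extra node $z$ adjacent to all the others. It is a 3-tree. A *pendant copy* in $U$ is an induced copy of $J^+$ with exactly one edge leaving it, that edge being at $z$.

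**Each pendant copy gives a strict cycle.** By Lemma 1, the moral orientations of $J^+$ are indexed by its 132 ordered triangles. The restriction to $J$ is rooted at the first two nodes of the triangle other than $z$.

In 30 of these orientations $z$ comes first, and 17 of those contain $a\to b$. In 60 more, $z$ comes second or third in the root triangle, and 34 contain $a\to b$. The remaining 42 are rooted at triangles of $J$. Among them, $a\to b$ occurs 3 times for $\{a,b,c\}$, and 9, 0 and 12 times for the triangles meeting $x_{ab}$, $x_{bc}$ and $x_{ca}$ respectively.

Since the copy is attached by a bridge at $z$, the number of extensions of an orientation to $U$ depends only on whether $z$ has a parent in $J$. So $\mu_{ab}$ is a weighted average of $17/30$ and $58/102$, both of which exceed $1/2$. By symmetry the same holds for $\mu_{bc}$ and $\mu_{ca}$.

**There are linearly many pendant copies.** Let $g_p$ be the number of labelled chordal graphs on $p$ nodes with cliques of size at most $\kappa+1$, that is, with treewidth at most $\kappa$. Castellví et al. (2024, Theorem 1.1) prove that $g_p\sim c\,p^{-5/2}\gamma^pp!$ for constants $c,\gamma>0$ depending on $\kappa$.

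Let $W$ be the number of pendant copies and $\alpha$ the number of automorphisms of $J^+$. Distinct copies are disjoint, since each is a 2-edge-connected component of $U$. Two copies either both attach to nodes outside their union, or are joined to each other. Hence, writing $(p)_k$ for the falling factorial,
$$E[W]=\frac{(p)_{10}\,(p-10)}{\alpha}\,\frac{g_{p-10}}{g_p}\sim\frac{p}{\alpha\gamma^{10}},$$
$$E[W(W-1)]=\frac{(p)_{20}\{(p-20)^2+1\}}{\alpha^2}\,\frac{g_{p-20}}{g_p}\sim E[W]^2.$$
Chebyshev's inequality gives $W/p\to1/(\alpha\gamma^{10})$ in probability, which proves the first assertion. The inconsistency argument of Appendix C, with $\lambda=2$, shows that a minimiser omits an edge from each strict cycle. ∎
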